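\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\region}{\mathcal{D}}
\newcommand{\UD}{\mathcal{U}_{\mathcal{D}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\disc}{\mathcal{B}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\cif}{F_{\mathsf{ci}}}
\newcommand{\itf}{F_{\mathsf{it}}}
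\newcommand{\nlf}{F_{\mathsf{nl}}^{[N]}}
\newcommand{\Cex}{C_{\mathsf{ex}}}
\newcommand{\cnl}{c_{\mathsf{nl}}}
\newcommand{\epsnl}{\epsilon_{\mathsf{nl}}}

\title{A short proof of the local convergence theorem for iterative
contour integral-based nonlinear eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NLFEAST algorithm computes the eigenvalues of a holomorphic matrix-valued
function inside a contour by alternating between eigenpair extraction and a
quadrature-based filter. Kressner, Liu, Roman, Shao and Shao recently proved,
within a general framework, that it converges locally and linearly, with a factor
bounded by a constant times the quadrature error. Their theorem assumes simple
eigenvalues with linearly independent eigenvectors, an extraction whose error is
of the order of the subspace error, and a sufficiently accurate quadrature rule.
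We give a short, self-contained proof under these assumptions, with explicit
constants. The unwanted part of a filtered eigenvector is holomorphic in the
approximate eigenvalue, is bounded by the quadrature error, and vanishes at the
exact eigenvalue. The Schwarz lemma then gives the decisive estimate. The proof
needs neither Keldysh's theorem nor left eigenvectors, and it uses only one of
the two quadrature bounds assumed before. It applies to every holomorphic filter
that is close enough to the exact one and maps each wanted eigenpair into the
span of the wanted eigenvectors.
\end{abstract}

\noindent\textbf{Keywords:} Nonlinear eigenvalue problems, contour integral,
NLFEAST, Schwarz lemma

\noindent\textbf{AMS subject classifications (2020):} 65H17, 65F15

\section{Introduction}
\label{sec:intro}

We study the nonlinear eigenvalue problem (NEP)
\begin{equation}
\label{eq:nep}
T(\lambda)u=0,\qquad \lambda\in\region,\qquad 0\neq u\in\C^{n};
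\end{equation}
see \cite{GT2017} for a survey. Here $\region$ is the interior of a positively
oriented Jordan curve, and the $n\times n$ matrix-valued function $T(\cdot)$ is
holomorphic near the closure of $\region$. So that the contour integrals below
are defined, $\partial\region$ is rectifiable and contains no eigenvalue.

Contour integral-based methods solve \eqref{eq:nep} by applying a quadrature rule
to integrals of the resolvent $T(\xi)^{-1}$ along $\partial\region$. In Beyn's
method \cite{Beyn2012} and the nonlinear Sakurai--Sugiura method \cite{AST2009},
the rule determines the final accuracy. For linear problems, FEAST
\cite{Polizzi2009} keeps the rule fixed and gains accuracy by iterating, and its
convergence follows from the theory of subspace iteration \cite{TP2014}. Gavin,
Mi\k{e}dlar and Polizzi \cite{GMP2018} obtained a nonlinear version, NLFEAST,
from Neumaier's residual inverse iteration (RESINVIT) \cite{Neumaier1985}. The
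convergence of RESINVIT is well understood \cite{Neumaier1985,JM2011}, but that
of NLFEAST was still described as open in \cite{BP2020}.

Kressner, Liu, Roman, Shao and Shao \cite{KLRSS2026} gave the first and, to our
knowledge, so far the only convergence proof. Suppose that the eigenvalues in
$\region$ are simple, that their eigenvectors are linearly independent, and that
a subspace at a small angle $\epsilon$ from the span $\UD$ of these eigenvectors
yields eigenpairs with error $\order(\epsilon)$. Their result is that, for a
small enough quadrature error $\gamma$, one iteration reduces the angle to
$\order(\gamma\epsilon)$. It has three parts: a contraction theorem for what they
call effective filters \cite[Thm.~6]{KLRSS2026}, the effectiveness of the NLFEAST
filter \cite[Thm.~7]{KLRSS2026}, and the resulting convergence of NLFEAST
\cite[Cor.~8]{KLRSS2026}. The difficulty is to obtain the product
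$\gamma\epsilon$ where a direct perturbation argument gives a sum. For this they
evaluate the exact filter by Keldysh's theorem \cite{Keldysh1971}, and estimate
three blocks of coordinates of a filtered vector, each in two cases. The
computation uses normalized left eigenvectors and a separate quadrature bound for
the holomorphic remainder in Keldysh's expansion.

In this paper we prove all three statements without evaluating the filter. Let
$P$ be the orthogonal projector onto $\UD^{\perp}$, let $(\lambda,u)$ be a wanted
eigenpair with $\norm{u}=1$, and let $F(\rho)$ be the NLFEAST filter at an
approximate eigenvalue $\rho$. The holomorphic function $\rho\mapsto PF(\rho)u$
is bounded by $\gamma$ on a fixed disc $\abs{\rho-\lambda}\leq\delta$ and
vanishes at its center. By the Schwarz lemma,
\[
\norm{PF(\rho)u}\leq\gamma\,\abs{\rho-\lambda}/\delta,
\]
which is the required product. The rest consists of Cramer's rule, Cauchy's
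theorem and the triangle inequality. The framework, the assumptions and the
notion of effectiveness are taken from \cite{KLRSS2026}. Deducing a contraction
from a uniform bound on a holomorphic map is a classical idea, familiar from the
Earle--Hamilton theorem \cite{EH1970}. Our contribution is to use it in place of
the computation just described. This also shows that the necessary condition for
convergence in \cite[Sec.~3.2]{KLRSS2026} is sufficient, under the assumptions
above, for holomorphic filters close enough to the exact one.

Section~\ref{sec:prelim} introduces the filters and proves the two facts that we
need about the exact one. Section~\ref{sec:conv} recalls the framework and proves
the three results of \cite{KLRSS2026}, in their original order, as
Theorem~\ref{thm:main}, Theorem~\ref{thm:filter} and
Corollary~\ref{cor:nlfeast}. None of the proofs relies on a result of
\cite{KLRSS2026}.

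\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_{1}$
for the vector $1$-norm, and $\adj A$ for the adjugate of $A$, so that
$A\adj A=(\det A)I$. The largest principal angle
$\angle(\X,\mathcal{Y})\in[0,\pi/2]$ between subspaces of equal dimension is
given by
$\sin\angle(\X,\mathcal{Y})=\max_{0\neq x\in\X}\dist(x,\mathcal{Y})/\norm{x}$.
The angle between two nonzero vectors is the angle between their spans.

\section{RESINVIT and the contour integral filter}
\label{sec:prelim}

Let $\xi$ be a shift at which $T(\xi)$ is invertible. Given an approximate
eigenpair $(\rho,x)$, a step of RESINVIT multiplies $x$ by
\begin{equation}
\label{eq:kernel}
K(\xi,\rho):=\frac{I-T(\xi)^{-1}T(\rho)}{\xi-\rho}
=T(\xi)^{-1}\,\frac{T(\xi)-T(\rho)}{\xi-\rho}.
\end{equation}
The divided difference on the right, read as $T'(\xi)$ for $\rho=\xi$, is
holomorphic in each variable. The first expression shows that an exact eigenpair
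is only rescaled:
\begin{equation}
\label{eq:rescale}
T(\lambda)u=0\quad\Longrightarrow\quad K(\xi,\lambda)u=\frac{u}{\xi-\lambda}.
\end{equation}
Integrating over the shift gives the exact filter. Replacing the integral by a
rule with weights $\omega_{j}$ and nodes $\xi_{j}$, at which $T(\cdot)$ is
invertible, gives the NLFEAST filter:
\begin{equation}
\label{eq:filters}
\cif(\rho):=\frac{1}{2\pi\mi}\oint_{\partial\region}K(\xi,\rho)\md\xi,
\qquad
\nlf(\rho):=\sum_{j=1}^{N}\omega_{j}K(\xi_{j},\rho).
\end{equation}
Both are holomorphic functions of $\rho\in\region$.

An eigenvalue is simple if it is a simple zero of $\det T(\cdot)$, and its
eigenvector is then unique up to scaling. The two identities in the next lemma
also occur in \cite{KLRSS2026}, where the second is derived from Keldysh's
theorem.

\begin{lemma}
\label{lem:exact}
Suppose that the eigenvalues $\lambda_{1},\dotsc,\lambda_{m}$ of $T(\cdot)$ in
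$\region$ are simple, with eigenvectors $u_{1},\dotsc,u_{m}$. Let
$\UD:=\Span\{u_{1},\dotsc,u_{m}\}$, and let $P$ be the orthogonal projector onto
$\UD^{\perp}$. Then
\[
\cif(\lambda_{i})u_{i}=u_{i}\quad(1\leq i\leq m)
\qquad\text{and}\qquad
P\cif(\rho)=0\quad(\rho\in\region).
\]
\end{lemma}

\begin{proof}
Integrating \eqref{eq:rescale} gives the first identity. Since
$T(\lambda_{i})\adj T(\lambda_{i})=0$, the columns of $\adj T(\lambda_{i})$ are
multiples of $u_{i}$, and so $P\adj T(\lambda_{i})=0$. Hence the numerator of
\[
PT(\xi)^{-1}=\frac{P\adj T(\xi)}{\det T(\xi)}
\]
cancels each of the simple zeros $\lambda_{i}$ of the denominator. By
\eqref{eq:kernel}, $PK(\cdot,\rho)$ therefore extends holomorphically to a
neighborhood of the closure of $\region$, and its integral vanishes by Cauchy's
theorem.
\end{proof}

We will also use the Schwarz lemma in the following form. If a vector-valued
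function $g$ is holomorphic near the disc $\abs{\rho-\lambda}\leq\delta$,
satisfies $\norm{g}\leq\gamma$ on this disc, and vanishes at $\lambda$, then
\begin{equation}
\label{eq:schwarz}
\norm{g(\rho)}\leq\gamma\,\abs{\rho-\lambda}/\delta
\qquad\text{for}\quad\abs{\rho-\lambda}\leq\delta.
\end{equation}
This is the maximum modulus principle for the scalar functions
$v^{\mathsf{H}}g(\rho)/(\rho-\lambda)$ with $\norm{v}=1$.

\section{Convergence of the iteration}
\label{sec:conv}

\subsection{The framework and its assumptions}

Algorithm~\ref{algo:frame} is the scheme of \cite[Algo.~1]{KLRSS2026}. It is
specified by an extraction procedure and a filter
$\itf\colon\region\to\C^{n\times n}$. NLFEAST is the instance with
Rayleigh--Ritz extraction and $\itf=\nlf$.

\begin{algorithm}[htbp]
\caption{Alternating extraction and filtering}
\label{algo:frame}
\begin{algorithmic}[1]
\REQUIRE $T(\cdot)$, a filter $\itf$, and an $m$-dimensional subspace
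$\X^{(0)}\subset\C^{n}$.
\FOR{$k=0,1,\dotsc$}
\STATE Obtain approximate eigenpairs $(\rho_{1},x_{1}),\dotsc,(\rho_{m},x_{m})$
with $x_{i}\in\X^{(k)}$ by extraction.
\STATE Set $\widehat{x}_{i}=\itf(\rho_{i})x_{i}$ for all $i$, and
$\X^{(k+1)}=\Span\{\widehat{x}_{1},\dotsc,\widehat{x}_{m}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following are Assumptions~3 and~4 of \cite{KLRSS2026}, with a name given to
the implicit constant. We keep the notation $\UD$ and $P$ of
Lemma~\ref{lem:exact}.

\begin{assumption}
\label{asp:T}
The function $T(\cdot)$ has exactly $m\geq1$ eigenvalues
$\lambda_{1},\dotsc,\lambda_{m}$ in $\region$. They are simple, and the matrix
$U_{\region}=[u_{1},\dotsc,u_{m}]$ of their unit eigenvectors has full column
rank.
\end{assumption}

\begin{assumption}
\label{asp:ex}
There are constants $\epsilon_{T},\Cex>0$ such that, whenever $\dim\X=m$ and
$\epsilon:=\angle(\X,\UD)\leq\epsilon_{T}$, the pairs extracted from $\X$ can be
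numbered so that
\[
\abs{\rho_{i}-\lambda_{i}}\leq\Cex\epsilon
\quad\text{and}\quad
\angle(x_{i},u_{i})\leq\Cex\epsilon,\qquad 1\leq i\leq m.
\]
\end{assumption}

As in \cite{KLRSS2026}, Assumption~\ref{asp:ex} is a hypothesis on the extraction
and is not proved. The standard Rayleigh--Ritz procedure can violate it; see
\cite{Shao2026} for examples of its failure and for a randomized alternative.

\subsection{The fixed point condition}

For $\X=\UD$, Assumption~\ref{asp:ex} says that the extraction returns the exact
eigenpairs. As observed in \cite[Sec.~3.2]{KLRSS2026}, $\UD$ can therefore be a
fixed point of Algorithm~\ref{algo:frame} only if
\begin{equation}
\label{eq:fixed}
P\itf(\lambda_{i})u_{i}=0,\qquad 1\leq i\leq m.
\end{equation}
By \eqref{eq:rescale}, $\nlf(\lambda_{i})u_{i}$ is a multiple of $u_{i}$. Thus
NLFEAST satisfies \eqref{eq:fixed} for every quadrature rule.

\subsection{Contraction for effective filters}

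Let $\epsilon=\angle(\X,\UD)$, and let $\gamma\geq0$ measure the quality of the
filter. We call the filtering step \emph{effective} with constant $C>0$ if, for a
suitable scaling of the $x_{i}$,
\begin{equation}
\label{eq:effective}
\norm{\widehat{x}_{i}-u_{i}}\leq C(\gamma+\epsilon)
\quad\text{and}\quad
\norm{P\widehat{x}_{i}}\leq C\gamma\epsilon,\qquad 1\leq i\leq m.
\end{equation}
This is \cite[Eq.~(10)]{KLRSS2026} without coordinates. That condition expands
$\widehat{x}_{i}-u_{i}$ in $u_{1},\dotsc,u_{m}$ and an orthonormal basis of
$\UD^{\perp}$, and requires the first $m$ coefficients to be
$\order(\gamma+\epsilon)$ and the others to be $\order(\gamma\epsilon)$. Since
the basis is fixed and $\epsilon\leq\pi/2$, the two conditions agree up to the
value of the constant.

Put $\kappa:=\sqrt{m}/\sigma_{\min}(U_{\region})\geq1$, so that
$\norm{c}_{1}\leq\kappa\norm{U_{\region}c}$ for all $c\in\C^{m}$.

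\begin{theorem}
\label{thm:main}
Under Assumption~\ref{asp:T}, let $\widehat{x}_{1},\dotsc,\widehat{x}_{m}$
satisfy \eqref{eq:effective} with $\gamma+\epsilon\leq1/(2\kappa C)$. Then their
span $\widehat{\X}$ has dimension $m$, and
\[
\angle(\widehat{\X},\UD)\leq\pi\kappa C\,\gamma\epsilon.
\]
\end{theorem}

\begin{proof}
For any $y=\sum_{i}c_{i}\widehat{x}_{i}$, the two bounds in \eqref{eq:effective}
give
\[
\norm{y}\geq\norm{U_{\region}c}-\frac{\norm{c}_{1}}{2\kappa}
\geq\frac{\norm{c}_{1}}{2\kappa}
\qquad\text{and}\qquad
\norm{Py}\leq C\gamma\epsilon\norm{c}_{1}.
\]
So the $\widehat{x}_{i}$ are linearly independent and
$\sin\angle(\widehat{\X},\UD)\leq2\kappa C\gamma\epsilon$. Finally,
$\theta\leq\frac{\pi}{2}\sin\theta$ on $[0,\pi/2]$.
\end{proof}

Applied to an effective family of filters with $\gamma=\gamma_{N}\to0$, this is
\cite[Thm.~6]{KLRSS2026}. No regularity of the filters is needed here.

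\begin{remark}
The bound on $\gamma+\epsilon$ specifies the asymptotic regime of
\cite[Thm.~6]{KLRSS2026}, in which $\epsilon_{T}$ is small and $N$ is large. The
proof there needs it too, to invert a matrix of the form
$I+\order(\gamma_{N}+\epsilon)$. Some such bound is unavoidable. For
$m=\gamma=C=1$ and a unit vector $w\perp u_{1}$, the vector
$\widehat{x}_{1}=\epsilon w$ satisfies \eqref{eq:effective} for every
$\epsilon>0$, yet it is orthogonal to $\UD$.
\end{remark}

\subsection{Holomorphic filters and the convergence of NLFEAST}

Fix $\delta>0$ such that the discs
$\disc_{i}:=\{\rho:\abs{\rho-\lambda_{i}}\leq\delta\}$ lie in $\region$, and let
$\disc$ be their union. Our only requirement on the accuracy of the filter is
\begin{equation}
\label{eq:accuracy}
\norm{\itf(\rho)-\cif(\rho)}\leq\gamma\qquad\text{for all}\quad\rho\in\disc.
\end{equation}
For $\itf=\nlf$ and $\gamma=\gamma_{N}$, this is one of the two bounds assumed in
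\cite[Eq.~(13)]{KLRSS2026}. Those bounds are imposed on a fixed compact
neighborhood $\region_{0}$ of the eigenvalues, and it suffices to choose $\delta$
with $\disc\subset\region_{0}$. We set
\[
L:=\max_{\rho\in\disc}\,
\max\bigl\{1,\ \norm{\cif(\rho)},\ \delta\norm{\cif'(\rho)}\bigr\},
\]
which does not depend on $\itf$.

\begin{theorem}
\label{thm:filter}
Under Assumption~\ref{asp:T}, let $\itf$ be holomorphic near $\disc$ and satisfy
\eqref{eq:fixed} and \eqref{eq:accuracy}. If
$\eta:=\norm{x-u_{i}}+\abs{\rho-\lambda_{i}}/\delta\leq1$, then
$\widehat{x}:=\itf(\rho)x$ satisfies
\[
\norm{\widehat{x}-u_{i}}\leq2\gamma+L\eta
\qquad\text{and}\qquad
\norm{P\widehat{x}}\leq\gamma\eta.
\]
\end{theorem}

\begin{proof}
We have $\rho\in\disc_{i}$ and $\norm{x}\leq2$. By the first identity of
Lemma~\ref{lem:exact},
\[
\widehat{x}-u_{i}
=\bigl(\itf(\rho)-\cif(\rho)\bigr)x+\cif(\rho)(x-u_{i})
+\bigl(\cif(\rho)-\cif(\lambda_{i})\bigr)u_{i}.
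\]
The three terms have norms at most $2\gamma$, $L\norm{x-u_{i}}$ and
$L\abs{\rho-\lambda_{i}}/\delta$, which proves the first bound.

By the second identity, $P\itf=P(\itf-\cif)$, so $\norm{P\itf}\leq\gamma$ on
$\disc_{i}$. The function $g=P\itf(\cdot)u_{i}$ vanishes at $\lambda_{i}$ by
\eqref{eq:fixed}. Hence \eqref{eq:schwarz} applies, and
\[
\norm{P\widehat{x}}\leq\norm{P\itf(\rho)(x-u_{i})}+\norm{g(\rho)}
\leq\gamma\norm{x-u_{i}}+\gamma\abs{\rho-\lambda_{i}}/\delta=\gamma\eta.
\qedhere
\]
\end{proof}

The splitting in the last line and the bound for its first term are as in
\cite{KLRSS2026}. The new step is the bound for the second term.

The filter $\nlf$ is holomorphic and satisfies \eqref{eq:fixed}, so
Theorem~\ref{thm:filter} contains \cite[Thm.~7]{KLRSS2026}. Indeed, the small
quantity $\epsilon$ in that statement bounds $\abs{\rho_{i}-\lambda_{i}}$ and the
coordinates of $x_{i}-u_{i}$ in a fixed basis. Thus $\eta=\order(\epsilon)$, and
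\eqref{eq:effective} follows. It remains to combine the two theorems.

\begin{corollary}
\label{cor:nlfeast}
Let Assumptions~\ref{asp:T} and~\ref{asp:ex} hold, and define
\[
C:=\max\{2,\ L\Cex(1+1/\delta)\},\qquad
\cnl:=4\kappa C,\qquad
\epsnl:=\min\{\epsilon_{T},\ 1/\cnl\}.
\]
Let $\itf$ be the NLFEAST filter $\nlf$, or any other filter that is holomorphic
near $\disc$ and satisfies \eqref{eq:fixed}. Suppose that \eqref{eq:accuracy}
holds with $\gamma<1/\cnl$. If $\dim\X^{(0)}=m$ and
$\angle(\X^{(0)},\UD)\leq\epsnl$, then all iterates of
Algorithm~\ref{algo:frame} have dimension $m$, and
\[
\angle(\X^{(k)},\UD)\leq(\cnl\gamma)^{k}\,\angle(\X^{(0)},\UD),
\qquad k=1,2,\dotsc.
\]
\end{corollary}

\begin{proof}
Suppose that $\dim\X^{(k)}=m$ and $\epsilon:=\angle(\X^{(k)},\UD)\leq\epsnl$.
Then $\angle(x_{i},u_{i})\leq\Cex\epsilon\leq1/4$, so the orthogonal projection
of $u_{i}$ onto $\Span\{x_{i}\}$ is a nonzero multiple of $x_{i}$. Replacing
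$x_{i}$ by this multiple leaves $\X^{(k+1)}$ unchanged and gives
$\norm{x_{i}-u_{i}}=\sin\angle(x_{i},u_{i})\leq\Cex\epsilon$.
Theorem~\ref{thm:filter} now applies with $\eta\leq L\eta\leq C\epsilon\leq1/4$
and yields \eqref{eq:effective}. Since
$\gamma+\epsilon\leq2/\cnl=1/(2\kappa C)$, Theorem~\ref{thm:main} shows that
$\dim\X^{(k+1)}=m$ and
$\angle(\X^{(k+1)},\UD)\leq\cnl\gamma\epsilon\leq\epsnl$. The claim follows by
induction.
\end{proof}

The constants $\cnl$ and $\epsnl$ depend only on $T(\cdot)$, $\region$, the fixed
radius $\delta$, and the constants in Assumption~\ref{asp:ex}. In particular,
they are independent of the quadrature rule and of $\X^{(0)}$. Taking $\itf=\nlf$
and $\gamma=\gamma_{N}=C_{T}\exp(-c_{T}N)$, the quadrature error assumed in
\cite{KLRSS2026}, we obtain \cite[Cor.~8]{KLRSS2026}.

\begin{remark}
This exponential decay holds, for example, for the trapezoidal rule with a
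real-analytic $2\pi$-periodic parametrization $\varphi$ of $\partial\region$. If
a $2\pi$-periodic function is holomorphic and bounded by $M$ in the strip
$\abs{\operatorname{Im}\theta}<a$, the $N$-point rule integrates it over a period
with error at most $4\pi M/(e^{aN}-1)$ \cite[Thm.~3.2]{TW2014}. Since $T(\cdot)$
is invertible near $\partial\region$, the entries of
$K(\varphi(\theta),\rho)\varphi'(\theta)$ are such functions, with $a$ and $M$
independent of $\rho\in\disc$.
\end{remark}

\begin{remark}
Corollary~\ref{cor:nlfeast} also covers a variant of NLFEAST. Take the nodes on
$\partial\region$, and replace each $T(\xi_{j})^{-1}$ by a fixed matrix $S_{j}$
with $\norm{S_{j}-T(\xi_{j})^{-1}}\leq\tau$, such as the inverse of an
approximate factorization. The filter
\[
\itf(\rho)=\sum_{j=1}^{N}\frac{\omega_{j}}{\xi_{j}-\rho}
\bigl(I-S_{j}T(\rho)\bigr)
\]
is holomorphic in $\region$ and still satisfies \eqref{eq:fixed}. If $\nlf$
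satisfies \eqref{eq:accuracy} with the bound $\gamma_{N}$, then $\itf$ does so
with
\[
\gamma=\gamma_{N}+\tau\max_{\rho\in\disc}
\sum_{j=1}^{N}\frac{\abs{\omega_{j}}\,\norm{T(\rho)}}{\abs{\xi_{j}-\rho}}.
\]
Under the hypotheses of the corollary, including $\gamma<1/\cnl$, and in exact
arithmetic, the error $\tau$ thus enters the convergence factor but does not
change the limit. This agrees with the tolerance of low-accuracy solves reported
in \cite{BP2020}.
\end{remark}

\section{Concluding remarks}

We have derived the convergence theory of \cite{KLRSS2026} from three properties
of the filter: it is holomorphic in the approximate eigenvalue, it is close to
the contour integral, and it satisfies the fixed point condition
\eqref{eq:fixed}. Under Assumptions~\ref{asp:T} and~\ref{asp:ex}, these are all
that must be checked for a new filter. Like the original result, ours is local
and takes the quality of the extraction as given. Defective eigenvalues and
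linearly dependent eigenvectors are not treated here. For these,
\cite{KLRSS2026} suggests working with invariant pairs \cite{Kressner2009}, whose
Rayleigh--Ritz approximation has since been studied in \cite{JL2026}.

\end{document}
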